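\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\Actions}{\mathcal{A}}
\newcommand{\reach}{\mathcal{R}_{b_0}}
\newcommand{\pref}{\hat{\Psi}}
\newcommand{\pol}{\hat{\pi}}
\newcommand{\Qmax}{Q_{\max}}
\newcommand{\norm}[1]{\|#1\|_\infty}
\newcommand{\move}{\mathsf{move}}
\newcommand{\stay}{\mathsf{stay}}
\DeclareMathOperator{\spn}{sp}

\title{Reference Policy Programming Through Action Gaps:\\ A Short Proof of the Average-Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the main guarantee for Partially Observable Reference Policy Programming, which bounds the performance loss by averages of the approximation errors. We write the logarithm of the current policy in terms of the optimal action gaps, and read this identity once at an optimal action and once in expectation. The resulting chain of inequalities controls both the propagation of errors and the quality of the policy. The theorem follows under its original hypotheses with slightly smaller constants, and an example shows that the error term obtained is sharp.
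\end{abstract}

\section{Introduction}

An online solver for a Partially Observable Markov Decision Process (POMDP) has time for few samples, so its individual backups can be very inaccurate. It is therefore valuable to know when errors made at different iterations cancel. \citet{kk25} establish such a guarantee for the scheme behind their solver, Partially Observable Reference Policy Programming (PORPP). In the notation recalled below, their Theorem~1 states that if the initial preferences satisfy $\norm{\pref_0}\le\Qmax$, then the $k$th policy satisfies
\begin{equation}\label{eq.target}
\norm{Q^*-Q^{\pol_k}}\le\frac{2}{(1-\gamma)(k+1)}
\Big[\frac{\gamma\big(4\Qmax+\log|\Actions|/\eta\big)}{1-\gamma}+\sum_{j=0}^k\gamma^{k-j}\norm{E_j}\Big].
\end{equation}
Here $E_j$ is the \emph{signed} sum of the errors up to iteration $j$.

The obstacle to a direct proof is that the preferences do not approach $Q^*$. Even without errors, those of suboptimal actions tend to $-\infty$. The established remedy \citep{azar12} is to construct a second sequence which does approach $Q^*$, estimate its error, and then bound the loss of a policy that is nearly greedy for it.

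Our purpose is to show that the policy can be analysed directly. The divergence is caused by a multiple of the action gap $V^*-Q^*$, and the expected gap is exactly what determines the loss. By keeping this term, we obtain the loss from the same inequality that propagates the errors. This proves \eqref{eq.target} in a somewhat stronger form (Theorem~\ref{thm.main}), using only the Bellman equations and the fact that entropy is at most $\log|\Actions|$. A worst-case scenario, which the proof does not need, shows that nothing is lost in the error term (Sect.~\ref{sec.worst}). We do not address the separate sampling bound in Theorem~2 of \citet{kk25}.

\section{Background and Related Work}

\subsection{POMDP Preliminaries}

Consider a POMDP with countable state and observation sets, action set $\Actions$, discount factor $\gamma\in(0,1)$ and rewards bounded in absolute value by $R_{\max}$. We take $\Actions$ to be finite, since \eqref{eq.target} is otherwise vacuous. Let $\reach$ be the set of beliefs reachable from the initial belief $b_0$. For a belief $b$ and an action $a$, write $R(b,a)$ for the expected reward, $P(o\,|\,a,b)$ for the probability of observing $o$, and $\tau(b,a,o)$ for the resulting belief.

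For bounded functions $v$ on $\reach$ and $q$ on $\reach\times\Actions$, and a stochastic policy $\pi$, define the averages
\[
[Pv](b,a):=\sum_o P(o\,|\,a,b)\,v\big(\tau(b,a,o)\big),\qquad
[\pi q](b):=\sum_a\pi(a\,|\,b)\,q(b,a).
\]
A function of $b$ is also regarded as a function of $(b,a)$ which ignores $a$. The \emph{span} of a function is $\spn(f):=\sup f-\inf f$. It is subadditive and at most $2\norm{f}$. Since an average of $v$ lies between $\inf v$ and $\sup v$, we have $\spn(Pv)\le\spn(v)$.

The action-value function $Q^\pi$ and its optimum $Q^*:=\sup_\pi Q^\pi$ are bounded in absolute value by $\Qmax:=R_{\max}/(1-\gamma)$ and satisfy the Bellman equations\footnote{The recursion for $Q^\pi$ printed in \citet{kk25} has the weights $P(o\,|\,a',b)\,\pi(a'\,|\,b)$. We read these as the standard weights $P(o\,|\,a,b)\,\pi(a'\,|\,\tau(b,a,o))$.}
\begin{equation}\label{eq.bellman}
Q^\pi=R+\gamma P\pi Q^\pi,\qquad Q^*=R+\gamma PV^*,\qquad\text{where } V^*(b):=\max_aQ^*(b,a).
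\end{equation}
These hold in any discounted Markov Decision Process (MDP) with countably many states, finitely many actions and bounded rewards \citep[Ch.~6]{puterman}. The MDP on $\reach$ is of this kind because there are countably many finite histories.

\subsection{KL-Penalisation and Error Averaging}

Bounds of the form \eqref{eq.target} go back to \emph{Dynamic Policy Programming} for finite MDPs \citep{azar12}, on which PORPP is modelled. Their analysis is the closest earlier proof known to us.\footnote{\citet{kk25} defer their own proof to supplementary material, which we have not consulted.} It treats the variant with a Boltzmann average in place of log-sum-exp and has four parts:
\begin{enumerate}
\item[(i)] an induction representing the preferences through recursively defined auxiliary action-values;
\item[(ii)] an entropy estimate comparing the soft maximum with the maximum;
\item[(iii)] a second induction, using (ii) and the contraction of the Bellman optimality operator, which bounds the distance from the auxiliary action-values to $Q^*$;
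\item[(iv)] a conversion of that distance into the loss of a nearly greedy policy, in the manner of \citet{singh94}, using (ii) again.
\end{enumerate}

\citet{kozuno17,kozuno19} extend the bound to a family of schemes that includes value iteration and advantage learning. The former paper also restores a factor of $2$ missing from the error term of \citet{azar12}. \citet{vieillard20b} obtain a better dependence on $1/(1-\gamma)$, but assume that all the perturbed action-value iterates are bounded by $\Qmax$, which \eqref{eq.target} does not require. \citet{kozuno22} work with cumulative values in the greedy limit, and their last-iterate bound involves the individual errors as well as their sums.

We borrow two ideas from this literature: summing the updates, and bounding the entropy by $\log|\Actions|$. Centring the rewards with $V^*$ is potential-based shaping \citep{ng99}, and the span is a classical tool for value iteration \citep[Sect.~6.6]{puterman}. Our contribution is the way these are combined, which replaces (i) by a telescoping sum and draws the estimates in (ii)--(iv) from one chain of inequalities. The gain in constants is incidental, and similar constants appear in \citet{kozuno17} and \citet{vieillard20a}.

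\section{PORPP Through Action Gaps}

We first recall the scheme and then prove the bound. The errors are arbitrary throughout, and no probabilistic assumption is made on them.

\subsection{Scheme with Errors}

Fix $\eta>0$. The scheme maintains \emph{preferences} $\pref_k:\reach\times\Actions\to\mathbb{R}$, which determine a value and a softmax policy by
\begin{equation}\label{eq.policy}
V_k(b):=\frac1\eta\log\sum_a\exp[\eta\pref_k(b,a)],\qquad
\pol_k(a\,|\,b):=\exp\big[\eta\big(\pref_k(b,a)-V_k(b)\big)\big].
\end{equation}
Starting from a bounded $\pref_0$, each iteration performs a KL-penalised backup and commits an error $\epsilon_{k+1}$:
\begin{equation}\label{eq.scheme}
\pref_{k+1}=\pref_k-V_k+R+\gamma PV_k+\epsilon_{k+1}.
\end{equation}
The accumulated errors are $E_k:=\epsilon_1+\dots+\epsilon_k$, with $E_0:=0$. We abbreviate $c:=\log|\Actions|/\eta$.

\subsection{Performance Bound}

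\begin{theorem}\label{thm.main}
For every $k\ge0$,
\begin{equation}\label{eq.main}
\norm{Q^*-Q^{\pol_k}}\le\frac{\gamma}{(1-\gamma)(k+1)}\sum_{j=0}^k\gamma^{k-j}\big[\spn(\pref_0-Q^*+E_j)+c\big].
\end{equation}
In particular, \eqref{eq.target} holds whenever $\norm{\pref_0}\le\Qmax$.
\end{theorem}

\begin{proof}
We may assume that $E_1,\dots,E_k$ are bounded, as both bounds are otherwise infinite. All functions below are then bounded. Put
\[
G:=V^*-Q^*,\qquad U_k:=\sum_{j=0}^{k-1}(V_j-V^*),\qquad F_k:=\pref_0-Q^*+E_k+\gamma PU_k.
\]
The \emph{action gap} $G$ is non-negative, and at each belief it vanishes for some action.

Substituting $R=V^*-\gamma PV^*-G$ into \eqref{eq.scheme} and summing the first $k$ updates gives $\pref_k=\pref_0+E_k+\gamma PU_k-U_k-kG$. Subtracting $V_k=Q^*+G+U_{k+1}-U_k$ and using \eqref{eq.policy}, we obtain
\begin{equation}\label{eq.identity}
U_{k+1}(b)+(k+1)\,G(b,a)=F_k(b,a)+\frac1\eta\log\frac1{\pol_k(a\,|\,b)}.
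\end{equation}
The last term is non-negative. Its mean under $\pol_k(\cdot\,|\,b)$ is an entropy divided by $\eta$, hence at most $c$. Evaluating \eqref{eq.identity} at an action with zero gap, and then averaging it under $\pol_k$, therefore gives the first and last inequalities in
\begin{equation}\label{eq.chain}
\boxed{\;\inf F_k\;\le\;U_{k+1}\;\le\;U_{k+1}+(k+1)\,\pol_kG\;\le\;\sup F_k+c.\;}
\end{equation}
The two middle functions take their values in one interval of length $w_k:=\spn(F_k)+c$. Hence
\[
\spn(U_{k+1})\le w_k\qquad\text{and}\qquad(k+1)\norm{\pol_kG}\le w_k,
\]
and likewise at every earlier index. The first estimate and the definition of $F_j$ give $w_j\le\spn(\pref_0-Q^*+E_j)+c+\gamma w_{j-1}$, with $w_{-1}:=0$ because $U_0=0$. So $w_k$ is at most the sum in \eqref{eq.main}. The second estimate bounds the loss: subtracting the equations \eqref{eq.bellman} gives
\begin{equation}\label{eq.difference}
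Q^*-Q^{\pol_k}=\gamma P\pol_kG+\gamma P\pol_k(Q^*-Q^{\pol_k}),
\end{equation}
so that $(1-\gamma)\norm{Q^*-Q^{\pol_k}}\le\gamma\norm{\pol_kG}\le\gamma w_k/(k+1)$. This proves \eqref{eq.main}.

If $\norm{\pref_0}\le\Qmax$, then $\spn(\pref_0-Q^*+E_j)\le4\Qmax+2\norm{E_j}$, and \eqref{eq.main} yields
\[
\norm{Q^*-Q^{\pol_k}}\le\frac{1}{(1-\gamma)(k+1)}\Big[\frac{\gamma(4\Qmax+c)}{1-\gamma}+2\gamma\sum_{j=0}^k\gamma^{k-j}\norm{E_j}\Big].
\]
This is \eqref{eq.target} with its first term halved and its second multiplied by $\gamma$.
\end{proof}

Equation \eqref{eq.difference} is the one-step form of the performance difference identity \citep{kakade02}. The counterpart of the auxiliary action-value of \citet{azar12} is $Q^*+F_k/(k+1)$. We never have to compare it with its Bellman backup or show that $\pol_k$ is nearly greedy for it, because $(k+1)\,\pol_kG$ is already the slack in the middle inequality of \eqref{eq.chain}. Total boundedness of $\reach$, a standing assumption of \citet{kk25}, is not used.

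The same proof covers the Boltzmann variant, which keeps the softmax policy and uses $V_k:=\pol_k\pref_k$ in \eqref{eq.scheme}. The last term of \eqref{eq.identity} is then replaced by $V_k-\pref_k$, which equals $\eta^{-1}\log(1/\pol_k)$ minus its mean under $\pol_k$. This is at least $-c$ and has mean zero. The interval in \eqref{eq.chain} moves down by $c$ and keeps its length, so \eqref{eq.main} is unchanged.

\section{A Worst-Case Scenario}\label{sec.worst}

To test the bound, we adapt the chain of \citet[Example~6.4]{bt96}, together with the travelling errors by which \citet{scherrer12} showed that the classical bound for approximate value iteration is tight.

Fix $\gamma\in(0,1)$, $k\ge1$ and error sizes $e_1,\dots,e_k\ge0$, not all zero. Let $e_0:=0$ and $S_j:=\sum_{i=0}^j\gamma^{j-i}e_i$. If $\pref_0=Q^*$ and $\norm{E_j}=e_j$, then Theorem~\ref{thm.main} bounds the loss by $L+O(1/\eta)$, where
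\[
L:=\frac{2\gamma S_k}{(1-\gamma)(k+1)}.
\]

\begin{proposition}
For every $L'<L$ there are a finite POMDP and errors with $\norm{E_j}=e_j$ for $j\le k$ such that, starting from $\pref_0=Q^*$, we have $\norm{Q^*-Q^{\pol_k}}>L'$ for all sufficiently large $\eta$.
\end{proposition}

\begin{proof}
Choose $0<g<2S_k/(k+1)$ with $\gamma g/(1-\gamma)>L'$. The states $0,\dots,k$ are fully observed, the initial state is $k$, and the actions are $\move$ and $\stay$. Playing $\stay$ at $k$ earns $-g$ and remains at $k$. Every other pair $(i,a)$ earns $0$ and leads to $\max(i-1,0)$. Thus $V^*=0$, and $G$ equals $g$ at $(k,\stay)$ and vanishes elsewhere. Let $E_j(i,a):=e_j$ if $i>j$ or $(i,a)=(k,\stay)$, and $E_j(i,a):=-e_j$ otherwise.

At states below $k$ the two actions have the same dynamics and errors, so every $\pol_j$ is uniform there. For $0\le j<k$, evaluating \eqref{eq.identity} at $\move$ gives
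\[
U_{j+1}(j)=-e_j+\gamma U_j\big(\max(j-1,0)\big)+c,\qquad
U_{j+1}(j+1)\ge e_j+\gamma U_j(j).
\]
Since $U_0=0$, it follows that $U_k(k-1)\le-S_{k-1}+c/(1-\gamma)$ and $U_k(k)\ge S_{k-1}$. Let $p:=\pol_k(\stay\,|\,k)$. Subtracting the two instances of \eqref{eq.identity} at state $k$ gives
\[
\frac1\eta\log\frac{p}{1-p}=2e_k+\gamma\big[U_k(k)-U_k(k-1)\big]-(k+1)g
\ge2S_k-(k+1)g-\frac{\gamma c}{1-\gamma}.
\]
The right-hand side has a positive limit as $\eta\to\infty$, so $p\to1$. The loss at $(k,\stay)$ equals $\gamma pg/(1-\gamma p)$, which tends to $\gamma g/(1-\gamma)>L'$.
\end{proof}

\section{Summary}

The average-error guarantee for PORPP follows from one identity for the logarithm of the policy. The identity places the cumulative value error, with and without the scaled expected action gap, in a common interval. The length of that interval obeys a discounted recursion and bounds the performance loss. The resulting error term is sharp at every iteration, while we make no such claim for the terms due to initialisation and entropy.

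A natural next question is whether a similar identity can handle the asynchronous updates of an online planner, where different actions at a belief are updated different numbers of times.

\end{document}
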